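# Is Bellman Completeness Necessary for Offline RL with Linear Function Approximation?

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, a correct model and a well-conditioned covariance matrix are enough for accurate prediction. In offline reinforcement learning, the corresponding assumptions, realizability and feature coverage, are known to be insufficient, and they become sufficient once Bellman completeness is added. The known lower bounds, however, concern specially built MDPs. They leave open whether completeness is needed in any MDP of actual interest.

We show that it is needed in all of them, provided the features satisfy a mild geometric condition. Fix *any* transition kernel, and let $\eta$ measure its failure to be Bellman complete. If $\eta>0$, then for every $\lambda\lesssim\eta^2$ there is a data distribution with feature coverage $\lambda$ on which every algorithm needs $(\Omega(\eta^2/\lambda))^{H-1}$ samples, where $H$ is the horizon. This holds under exact realizability, for both policy evaluation and policy optimization, and even when the kernel is known. Least squares matches the base of the exponent up to a factor depending only on the features. Thus realizability and feature coverage guarantee polynomial sample complexity for a given kernel *if and only if* that kernel is Bellman complete. For arbitrary features, we characterize the sample complexity of evaluation by products of interpolation matrices.

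## 1 Introduction

Offline reinforcement learning (RL) uses previously collected transitions to evaluate a policy or to find a good one. In large state spaces this requires function approximation, and the basic case is a value function that is linear in known features. By analogy with regression, one would like to rely on two assumptions: the value function is linear (*realizability*), and the feature covariance matrix of the data is well conditioned (*feature coverage*).

Wang, Foster and Kakade (2021) showed that these assumptions are not enough. They built an MDP in which both hold, yet evaluation needs a number of samples exponential in the horizon $H$. They also pointed to two remedies: restrict the distribution shift, or strengthen the representation condition. The standard strengthening is *Bellman completeness*, which asks that the backup of every linear function be linear.

Completeness is a demanding condition. It constrains every function in the class, and adding a single feature can destroy it. Whether it is needed has been a central question since Chen and Jiang (2019). A worst-case lower bound gives only a partial answer, because it shows that *some* incomplete MDP is hard. Such MDPs might be rare, and a much weaker condition might exclude them all. We therefore ask:

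> **For which dynamics are realizability and feature coverage enough?**

**Our Contributions.** We answer this question separately for each transition kernel. Let $\eta\in[0,1]$ be the relative distance of the backed-up linear functions from the linear class, so that $\eta=0$ means completeness. Let $\lambda$ be a lower bound on the eigenvalues of the feature covariance matrices.

**Theorem 1.1 (Informal).** *Suppose the features include a constant, trace out a surface of dimension at least two, and are not confined to three hyperplanes. There is $c>0$, depending only on the features, such that the following holds for every transition kernel.*

- *If $\eta=0$, least squares succeeds with $\mathrm{poly}(d,H,1/\lambda,1/\varepsilon)$ samples.*
- *If $\eta>0$ and $\lambda\le c\eta^2$, the sample complexity on the worst data with coverage $\lambda$ lies between $(8c\eta^2/\lambda)^{H-1}$ and $(16\eta^2/\lambda)^{H-1}$, up to polynomial factors.*

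So, for these features, no condition on the dynamics that is weaker than completeness can replace it. We make several comments on the scope of the result.

- **The dynamics are arbitrary.** We assume no smoothness, mixing or determinism, and the learner may know the kernel. The condition on the features holds for the usual polynomial, Fourier and Gaussian bases on a continuous domain of dimension at least two.
- **The bounds can be polynomial in the dimension.** When the nonconstant features cover a ball of radius $1/\mathrm{poly}(d)$, we get $c=1/\mathrm{poly}(d)$. Inverse-polynomial incompleteness then implies exponential hardness at inverse-polynomial coverage.
- **Arbitrary features admit an exact criterion too.** Theorem 5.2 characterizes evaluation for any features, with a matching efficient algorithm. It also shows that our geometric conditions cannot simply be dropped.
- **Discounting turns hardness into impossibility.** For convex feature sets and continuous dynamics, some covering distribution fails to identify the value function, unless the dynamics are complete up to a state-dependent rescaling (Appendix A).

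As in Wang et al., the guarantee under study must hold for every data distribution with feature coverage. Our hard distributions are chosen for the given kernel and need not be occupancy measures. An incomplete MDP can still be easy on particular data, such as on-policy data.

## 2 Related Work

We focus on work that separates realizability from completeness.

**Existing Algorithms and Analysis.** Fitted value iteration is efficient under completeness and coverage (Munos and Szepesvári, 2008; Chen and Jiang, 2019; Duan et al., 2020). Completeness can be avoided by assuming more about the data. Xie and Jiang (2021) use a strong form of concentrability. Tkachuk et al. (2024) and Zheng (2026) use full trajectories together with realizability of all policies. Zanette (2023) and Amortila et al. (2026) give guarantees in terms of quantities that depend jointly on the dynamics and the data.

The closest characterization is that of Perdomo et al. (2023). For a fixed data distribution, they determine exactly when fitted $Q$-iteration and LSTD succeed, and they extend the negative direction to a class of linear estimators. We fix the dynamics, let the data distribution vary, and prove lower bounds against all estimators.

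**Hardness Results.** The construction of Wang et al. (2021) was followed by discounted lower bounds of Amortila et al. (2020) and Zanette (2021). Lower bounds under concentrability are due to Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026). Each of these works designs the dynamics of its hard instance.

We borrow the overall plan of Wang et al.: place a tiny signal at the last level, let it grow geometrically, and hide the compensating rewards outside the support of the data. The new step is to find such growth inside dynamics that we do not control.

**Error Amplification in RL.** Divergence of particular algorithms goes back to Baird (1995) and Tsitsiklis and Van Roy (1997). Averagers (Gordon, 1995) and nearly invariant subspaces (Ghosh and Bellemare, 2020) prevent it.

Our mechanism is related to two classical facts. Linear interpolation on a thin, obtuse triangle can have a very large gradient (see Babuška and Aziz, 1976). Interpolation in two or more dimensions always has singular configurations (Mairhuber, 1956). Lemma 4.3 shows that the blow-up occurs for every function outside the linear class, in any prescribed direction.

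## 3 The Offline RL Problem

**Episodic Reinforcement Learning.** Let $\mathcal Z=\mathcal S\times\mathcal A$ be the set of state-action pairs. A kernel $P:\mathcal Z\to\Delta(\mathcal S)$ is used at each of $H\ge2$ levels. The reward at level $h$ lies in $[-1,1]$ and has mean $r_h(z)$. We call the collection of reward distributions a *reward model*.

**Value Functions.** We treat evaluation of a given policy $\pi$ and optimization together. The backup operator is, respectively,
$$(Tf)(z)=\mathbb E_{s'\sim P(z),\,a'\sim\pi(s')}f(s',a')\qquad\text{or}\qquad (Tf)(z)=\mathbb E_{s'\sim P(z)}\max_{a'}f(s',a').$$
We assume that the maxima are attained and measurable. Set $Q_{H+1}=0$ and $Q_h=r_h+TQ_{h+1}$, so that $Q$ is $Q^\pi$ or $Q^*$. For $\alpha\ge0$ and any constant $a$,
$$\|Tf-Tf'\|_\infty\le\|f-f'\|_\infty,\qquad T(\alpha f)=\alpha Tf,\qquad T(f+a)=Tf+a. \tag{1}$$

**Linear Function Approximation.** The features $\phi:\mathcal Z\to\mathbb R^d$ span $\mathbb R^d$ and satisfy $\|\phi(z)\|_2\le1$. Write $f_\theta=\theta^\top\phi$ and $\mathcal F=\{f_\theta:\theta\in\mathbb R^d\}$. For bounded $g$, let $\operatorname{dist}(g,\mathcal F)=\min_{f\in\mathcal F}\|g-f\|_\infty$.

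**Assumption 1 (Realizability).** $Q_h\in\mathcal F$ for every $h$.

The *incompleteness* of $T$ is
$$\eta=\sup_{f,f'\in\mathcal F,\ f\ne f'}\frac{\operatorname{dist}(Tf-Tf',\mathcal F)}{\|f-f'\|_\infty}\in[0,1].$$
For evaluation this equals $\sup\{\operatorname{dist}(Tf,\mathcal F):f\in\mathcal F,\ \|f\|_\infty\le1\}$. In both problems, $\eta=0$ exactly when $T\mathcal F\subseteq\mathcal F$. Assumption 1 then forces $r_h\in\mathcal F$, so $\eta=0$ is the usual Bellman completeness.

**Offline Reinforcement Learning.** For each level $h$, the learner receives $n$ independent tuples $(z,r,s')$ with $z\sim\mu_h$. Different levels are independent.

**Assumption 2 (Feature Coverage).** $\mathbb E_{\mu_h}[\phi\phi^\top]\succeq\lambda I$ for every $h$, where $\lambda>0$.

**Notation.** For vectors $a_1,\dots,a_j$, let $\sigma(a_1,\dots,a_j)=\min_{\|\xi\|_2=1}\|\sum_i\xi_ia_i\|_2$. A *design* $S$ is a list of $d$ state-action pairs with linearly independent features. We write $\Phi_S$ for the matrix with these features as rows, and $\sigma(S)$ for its least singular value. The *interpolant* $I_Sg\in\mathbb R^d$ is the unique $\theta$ with $f_\theta=g$ on $S$. It satisfies
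$$\|I_Sg\|_2\le\sqrt d\,\|g\|_\infty/\sigma(S). \tag{2}$$
The uniform distribution on $S$ has coverage $\sigma(S)^2/d$.

## 4 The Lower Bound: Every Incomplete MDP is a Hard Instance

Our only structural assumption concerns the set of feature vectors.

**Assumption 3 (Rich Features).**

1. The first coordinate of $\phi$ is identically $1/2$.
2. Some $C^1$ map from an open subset of $\mathbb R^2$ into $\phi(\mathcal Z)$ has a Jacobian of rank two at some point.
3. $\phi(\mathcal Z)$ is not contained in a union of three proper linear subspaces.

The first condition normalizes a class that contains the constants. The other two hold if, on some connected open piece of $\mathcal Z$, the coordinates of $\phi$ are linearly independent analytic functions whose Jacobian has rank at least two somewhere. Indeed, a product of three nonzero analytic functions is nonzero.

We call $\phi$ *$\beta$-solid* if $d\ge3$, the first condition holds, and the other $d-1$ coordinates cover a ball of radius $\beta$. Solid features are rich.

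**Theorem 4.1.** *Under Assumption 3 there is $c=c(\phi)\in(0,1)$ with the following property. For every backup operator $T$ with $\eta>0$, there is $\varepsilon_0=\varepsilon_0(\phi,T)>0$ such that the following holds.*

*Take any $H\ge2$, any $0<\lambda\le c\eta^2$, any $z,z'\in\mathcal Z$ with $D=\|\phi(z)-\phi(z')\|_2>0$, and any $0<\varepsilon\le\varepsilon_0D$. There are data distributions satisfying Assumption 2 and two reward models satisfying Assumption 1, whose value functions obey*
$$Q_1^-=-Q_1^+,\qquad Q_1^+(z)-Q_1^+(z')=\varepsilon,$$
*such that any test that identifies each model with probability $0.9$ needs*
$$n\ \ge\ \frac{D^2}{5\varepsilon^2}\left(\frac{8c\,\eta^2}{\lambda}\right)^{H-1}.$$
*For evaluation one can take $\varepsilon_0=c$. For $\beta$-solid features, $c\ge(\beta/2d)^{O(1)}$.*

Both learning problems reduce to this test. The two value functions differ by at least $\varepsilon$ at one of $z,z'$, so an estimate there with error below $\varepsilon/2$ identifies the model.

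For optimization, let $z,z'$ be two actions at the initial state $s_1$. The suboptimalities of any policy in the two models sum to at least $\max_aQ_1^+(s_1,a)-\min_aQ_1^+(s_1,a)\ge\varepsilon$. Hence a policy with suboptimality below $\varepsilon/2$ also identifies the model.

Taking $\lambda=c\eta^2$ gives a lower bound of order $8^H$, with coverage and accuracy independent of $H$. Together with Theorem 5.1, this proves the characterization.

**Corollary 4.2.** *Fix rich features and a backup operator $T$. The following are equivalent.*

1. *$T\mathcal F\subseteq\mathcal F$.*
2. *Under Assumptions 1 and 2, some algorithm that knows $P$ and $\mu_1,\dots,\mu_H$ estimates $Q_1$ at any given pair to error $\varepsilon$, with probability $0.9$, from $\mathrm{poly}(H,1/\lambda,1/\varepsilon)$ samples.*
3. *Least squares does so without this knowledge.*

*For optimization, the same holds for finding an $\varepsilon$-optimal policy, provided two actions at $s_1$ have different features.*

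The proof rests on the following lemma, which does not involve the dynamics.

**Lemma 4.3 (Steering).** *Under Assumption 3 there is $c_0=c_0(\phi)\in(0,1]$ with the following property. Let $g:\mathcal Z\to\mathbb R$ be bounded, let $y$ be a unit vector whose first coordinate is zero, and let $0<\tau\le c_0$. Then some design $S$ satisfies*
$$\sigma(S)\ge\tau\qquad\text{and}\qquad |y^\top I_Sg|\ge\frac{c_0}{\tau}\operatorname{dist}(g,\mathcal F).$$
*For $\beta$-solid features, $c_0\ge(\beta/2d)^{O(1)}$.*

The dynamics turn a linear error into a nonlinear one. The lemma turns that nonlinear error into a much larger linear one, in a direction that the dynamics will again make nonlinear.

**Remark 1 (Finite MDPs).** A continuum of states is not essential. Suppose $\phi(\mathcal Z)$ is a $\nu$-dense subset of a rich feature set with constant $c_0$, and let $4d\nu/c_0\le\tau\le c_0/4$. Write $g=f+e$ with $f\in\mathcal F$ and $\|e\|_\infty=\operatorname{dist}(g,\mathcal F)$. Extend $f$ linearly, and extend $e$ by rounding to a point within distance $\nu$.

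Apply the lemma at $2\tau$ and round the resulting design. The rounded design has $\sigma\ge2\tau-\sqrt d\,\nu\ge\tau$, and the interpolant moves by at most $d\nu\|e\|_\infty/(2\tau^2)$. So the lemma holds in this range with constant $c_0/4$. Theorem 4.1 then holds, with a smaller $c$, whenever $\nu\le c_0\sqrt{\lambda/d}/4$.

### 4.1 Proof of Theorem 4.1

Lemma 4.3 provides a design with $\sigma\ge c_0$. By (2),
$$\|f_\theta\|_\infty\le\|\theta\|_2\le\sqrt d\,\|f_\theta\|_\infty/c_0. \tag{3}$$

**A Direction of Incompleteness.** Define
$$\iota(\theta)=\sup_{b\in\mathbb R^d}\operatorname{dist}(Tf_{b+\theta}-Tf_b,\mathcal F).$$
This is a seminorm. It is finite and positively homogeneous by (1), symmetric by the substitution $b\mapsto b-\theta$, and subadditive by telescoping. It vanishes on the first coordinate vector, because $T$ commutes with adding constants.

Let $\kappa$ be the maximum of $\iota$ on the unit sphere, attained at $w$. Since $\eta=\sup_{\theta\ne0}\iota(\theta)/\|f_\theta\|_\infty$, (3) gives $c_0\eta/\sqrt d\le\kappa\le1$. By Hahn–Banach, some $v$ satisfies $v^\top w=\kappa$ and $|v^\top\theta|\le\iota(\theta)\le\kappa\|\theta\|_2$ for all $\theta$. This forces $v=\kappa w$, so
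$$\iota(\theta)\ge\kappa|w^\top\theta|\quad\text{for all }\theta. \tag{4}$$
In particular, the first coordinate of $w$ is zero.

Set
$$c=\frac{c_0^4}{32d^2},\qquad \tau=\sqrt{d\lambda},\qquad \rho=\frac{c_0\kappa}{2\tau},\qquad L=\frac{4d}{c_0^2}.$$
Then $\rho^2\ge8c\eta^2/\lambda\ge8$. Hence $\rho\ge2$ and $\tau\le c_0$.

**Choosing Base Points.** There is $M=M(\phi,T)$ such that every $\theta$ with $\|\theta\|_2\le L|w^\top\theta|$ has a $b$ with
$$\|b\|_2\le M\|\theta\|_2,\qquad \operatorname{dist}(Tf_{b+\theta}-Tf_b,\mathcal F)\ge\tfrac{\kappa}{2}|w^\top\theta|. \tag{5}$$
For evaluation, $T$ is linear, so $b=0$ and $M=0$ work. For optimization, homogeneity lets us assume $\|\theta\|_2=1$. By (4), each such $\theta$ has a $b$ for which the second inequality is strict, and this $b$ works on a neighborhood of $\theta$. By compactness, finitely many $b$ suffice.

**The Backward Construction.** Let $y_h=w$ for $h\ge2$, and let $y_1=(\phi(z)-\phi(z'))/D$. These are unit vectors with first coordinate zero. We construct $\theta_H,\dots,\theta_1$ such that the numbers $m_h=|y_h^\top\theta_h|$ satisfy
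$$m_H=1,\qquad m_{h-1}\ge\rho m_h,\qquad \|f_{\theta_h}\|_\infty\le\frac{4\sqrt d}{c_0}m_h. \tag{6}$$
By (3), the last inequality implies $\|\theta_h\|_2\le Lm_h$.

Start with $\theta_H=w$. Given $\theta_h$ with $h\ge2$, choose $b_h$ by (5), and set
$$g_h=Tf_{b_h+\theta_h}-Tf_{b_h},\qquad \iota_h=\operatorname{dist}(g_h,\mathcal F)\ge\kappa m_h/2.$$
Apply Lemma 4.3 to $g_h$ and $y_{h-1}$ to obtain a design $S_{h-1}$. Put $\theta_{h-1}=I_{S_{h-1}}g_h$. Then
$$m_{h-1}\ge c_0\iota_h/\tau\ge\rho m_h.$$

To bound the norm, write $g_h=f+e$ with $f\in\mathcal F$ and $\|e\|_\infty=\iota_h$. Interpolation reproduces $f$, and $\|g_h\|_\infty\le\|f_{\theta_h}\|_\infty$ by (1). Using (2),
$$\|f_{\theta_{h-1}}\|_\infty\le\|f_{\theta_h}\|_\infty+\iota_h+\frac{\sqrt d\,\iota_h}{\tau}\le\frac{4\sqrt d}{c_0}m_h+\frac{2\sqrt d}{c_0}m_{h-1}\le\frac{4\sqrt d}{c_0}m_{h-1}.$$
This proves (6).

**Reward Distributions.** Put $b_1=-\theta_1/2$ and $\alpha=2\varepsilon/(Dm_1)$. Define
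$$Q_h^-=\alpha f_{b_h},\qquad Q_h^+=\alpha f_{b_h+\theta_h},\qquad r_h^\pm=Q_h^\pm-TQ_{h+1}^\pm,$$
with $Q^\pm_{H+1}=0$. Let $\varepsilon_0=1/(8L(M+1))$, which is at least $c$ when $M=0$. Then
$$\|Q_h^\pm\|_\infty\le\alpha(M+1)Lm_1\le1/4,$$
so $|r_h^\pm|\le1/2$. Let the rewards take the values $\pm1$ with these means, independently of the next state.

**Verifying Assumption 1.** By backward induction, $Q^\pm$ are the value functions of the two models, and they lie in $\mathcal F$. Also $Q_1^\pm=\pm\alpha f_{\theta_1}/2$, so $|Q_1^+(z)-Q_1^+(z')|=\varepsilon$. Exchanging the names of the models at the end fixes the sign.

**The Data Distributions.** For $h<H$, let $\mu_h$ be uniform on $S_h$, and let $\mu_H=\mu_{H-1}$. Each has coverage at least $\tau^2/d=\lambda$.

**The Lower Bound.** For $h<H$, the difference
$$r_h^+-r_h^-=\alpha(f_{\theta_h}-g_{h+1})$$
vanishes on $S_h$. The data from these levels therefore have the same law in both models. At the last level, the means differ by at most $\alpha\le2\varepsilon/(D\rho^{H-1})$.

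Two $\pm1$ variables with means $a,a'\in[-1/2,1/2]$ have KL divergence at most $(a-a')^2/(1-a'^2)\le\frac43(a-a')^2$. So the divergence between the two datasets is at most $\frac43n\alpha^2$. A successful test requires total variation distance at least $0.8$. By Pinsker's inequality,
$$n\ge0.96/\alpha^2. \tag{7}$$
Substituting the bounds on $\alpha$ and $\rho$ completes the proof. ∎

### 4.2 Proof of Lemma 4.3

We show that if all interpolants of $g$ have small slope in the direction $y$, then $g$ is almost linear.

Let $p:\mathcal Z\to\mathbb R^k$, and let $y\in\mathbb R^k$ be a unit vector. Call $g$ *$(K,\tau)$-tame for $(p,y)$* if
$$\Big|\sum_i\alpha_ig(z_i)\Big|\le K\quad\text{whenever}\quad \sum_i\alpha_ip(z_i)=y\ \text{ and }\ \sigma(p(z_1),\dots,p(z_j))\ge\tau.$$

**Lemma 4.4.** *Let $k\ge3$ and $\|p(z)\|_2\le1$. Suppose $\{\omega p(z):z\in\mathcal Z,\ 0<\omega\le1\}$ contains a closed ball of radius $\beta$. For each $\delta\in(0,1]$ there is $\Gamma=(2k/(\beta\delta))^{O(1)}$ with the following property. If $g$ is $(K,\tau)$-tame for $(p,y)$ and $\tau\le1/\Gamma$, then some $u\in\mathbb R^k$ satisfies*
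$$|g(z)-u^\top p(z)|\le\Gamma K\tau$$
*whenever $p(z)$ is at distance at least $\delta$ from the line $\mathbb Ry$.*

*Proof.* Adjoin a scaled copy of every point for each $0<\omega\le1$, with vector $\omega p(z)$ and value $\omega g(z)$. Scaling vectors down cannot increase $\sigma$, so $g$ remains tame. For each $x$ in the given ball, fix one point with vector $x$, and write $g(x)$ for its value.

Choose $o$ within $\beta/2$ of the center of the ball and at distance at least $\beta/2$ from $\mathbb Ry$. Let $\mathbb B$ be the ball of radius $\beta/4$ around $o$.

For two or three vectors of norm at most one, $\sigma$ is at least half the volume of the parallelepiped they span. In particular, $\sigma(o,y)\ge\beta/4$, and $\sigma(x,y)\ge\beta/8$ for $x\in\mathbb B$.

Fix $\zeta=(\beta\delta/2k)^{C}$, where the absolute constant $C$ is large enough that $\zeta\le\beta/8$ and that each tuple used in Steps 2–4 has $\sigma\ge\zeta$. Put $t=3\tau/\zeta^2$. Taking $\Gamma$ large ensures $t\le\beta/4$.

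*Step 1: $g$ almost respects linear relations that avoid $y$.* Take points with vectors $a_1,\dots,a_j$ and values $g_1,\dots,g_j$. Suppose $\sigma(a_1,\dots,a_j,y)\ge\zeta$ and $x=\sum_i\alpha_ia_i\in\mathbb B$. We claim that
$$\Big|g(x)-\sum_i\alpha_ig_i\Big|\le2Kt. \tag{8}$$

We have $\|\alpha\|_2\le1/\zeta$. Consider any combination
$$v=\sum_{i\ge1}\xi_ia_i+\xi_0(x+ty)=\sum_{i\ge1}(\xi_i+\xi_0\alpha_i)a_i+\xi_0ty.$$
Then $|\xi_0|\le\|v\|_2/(\zeta t)$, and
$$\|(\xi_1,\dots,\xi_j)\|_2\le\|v\|_2/\zeta+\|v\|_2/(\zeta^2t).$$
Hence $\sigma(a_1,\dots,a_j,x+ty)\ge\zeta^2t/3=\tau$.

The point $x+ty$ lies in the given ball, and $y=(x+ty-\sum_i\alpha_ia_i)/t$. Tameness gives
$$\Big|g(x+ty)-\sum_i\alpha_ig_i\Big|\le Kt.$$
The same argument with $j=1$ and $a_1=x$ gives $|g(x+ty)-g(x)|\le Kt$. This proves (8).

From now on we use only (8), which is unaffected by subtracting a linear function from $g$.

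*Step 2: two hyperplanes.* Let $v_3,\dots,v_k$ be an orthonormal basis of $\{o,y\}^\perp$, and put $\ell=\beta/16$. The points
$$o,\qquad o+\ell(y+v_3),\qquad o+\ell(y-v_3),\qquad o+\ell v_i\quad(4\le i\le k)$$
lie in $\mathbb B$ and form a basis. Subtract a linear function so that $g$ vanishes on them.

The hyperplane $\Pi_\pm=\operatorname{span}(o,\,y\pm v_3,\,v_4,\dots,v_k)$ is spanned by $k-1$ of these points. Each of $o,y,v_3,\dots,v_k$ is a combination of those $k-1$ points and $y$, with coefficient norm $O(1/\beta)$. So those points together with $y$ have $\sigma=\Omega(\beta^2/\sqrt k)$. By (8),
$$|g|\le2Kt\quad\text{on }\mathbb B\cap(\Pi_+\cup\Pi_-).$$

*Step 3: a small ball.* Let $\mathbb B'\subset\mathbb B$ be the ball of radius $\beta'=\beta^2/256$ around $o+\ell y$. Write $x\in\mathbb B'$ as $x_1o+x_2y+\sum_{i\ge3}x_iv_i$. These coordinates are within $4\beta'/\beta=\ell/4$ of $(1,\ell,0,\dots,0)$.

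It follows that $x$ is a convex combination of the two points
$$x^\pm=x+(\pm x_2-x_3)v_3\in\mathbb B\cap\Pi_\pm.$$
The volume spanned by $x^+,x^-,y$ is at least $2x_2x_1\cdot\beta/2\ge\beta^2/50$. By (8) and Step 2, $|g|\le4Kt$ on $\mathbb B'$.

*Step 4: an arbitrary point.* Let $p(z)$ be at distance at least $\delta$ from $\mathbb Ry$. Since $k\ge3$, some $x$ within $\beta'/2$ of the center of $\mathbb B'$ is at distance at least $\beta'/2$ from $\operatorname{span}(p(z),y)$. Then $x,p(z),y$ span volume at least $\delta\beta'/2$.

Apply (8) to $x+(\beta'/2)p(z)\in\mathbb B'$. With Step 3, this gives $(\beta'/2)|g(z)|\le10Kt$, as required. ∎

**From Designs to Tameness.** Choose $W\ge1$ so that every unit vector is a combination of features whose coefficients have $\ell_1$ norm at most $W$. We claim that for $\tau'\le1$, every tuple of features with $\sigma\ge\tau'$, including the empty tuple, extends to a design with $\sigma\ge\tau'/(5dW)$.

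To see this, project all features onto the orthogonal complement of the tuple. Add features whose projections form a basis with at least half the supremal volume. By Cramer's rule, every projected feature has coefficients in $[-2,2]$ in this basis. A unit vector therefore has coefficients of total size at most $2dW$ on the added features. The remainder lies in the span of the tuple and has norm at most $3dW$, so its coefficients have norm at most $3dW/\tau'$. This proves the claim.

Now let $\tau'=5dW\tau$, and let $K$ be the supremum of $|y^\top I_Sg|$ over designs with $\sigma(S)\ge\tau$. If $y=\sum_i\alpha_i\phi(z_i)$ and $S$ contains the $z_i$, then $y^\top I_Sg=\sum_i\alpha_ig(z_i)$. So $g$ is $(K,\tau')$-tame for $(\phi,y)$. It remains to find $C_\phi\ge1$ such that
$$\operatorname{dist}(g,\mathcal F)\le C_\phi K\tau'\qquad\text{whenever }\tau'\le1/C_\phi. \tag{9}$$
A design attaining at least $K/2$ then proves Lemma 4.3 with $c_0=1/(10dWC_\phi)$.

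**Solid Features.** Suppose the last $d-1$ coordinates cover the ball of radius $\beta$ around $x_0$. Consider a point $(1/4+a,\ x_0/2+v)$ with $\|(a,v)\|_2\le\beta/12$. It equals $\omega(1/2,x)$, where $\omega=1/2+2a\in[1/3,2/3]$ and $\|x-x_0\|_2\le3\beta/4$.

So the scaled features contain a ball of radius $\beta/12$, and we can take $W=12/\beta$. Every feature is at distance at least $1/2$ from $\mathbb Ry$, because the first coordinate of $y$ is zero. Lemma 4.4 gives (9) with $C_\phi=(2d/\beta)^{O(1)}$.

**Rich Features.** We fix $d-3$ of the interpolation points and apply Lemma 4.4 in the remaining three dimensions.

Let $E$ be spanned by the surface point in Assumption 3 and its two tangent vectors. The tangent vectors have first coordinate zero, so $\dim E=3$. Call a tuple $U$ of $d-3$ features a *complement* if $E+\operatorname{span}U=\mathbb R^d$. Let $q_U$ be the orthogonal projection onto the three-dimensional space $U^\perp$.

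The map $q_U$ is injective on $E$. By the inverse function theorem, applied to the two surface parameters and a scale parameter, $\{\omega q_U\phi(z):0<\omega\le1\}$ contains a ball in $U^\perp$.

Write $a_U(x,y)$ for the area spanned by $q_Ux$ and $q_Uy$. Below, $y$ ranges over unit vectors with first coordinate zero. We need two facts.

*(a) There are finitely many complements and $\delta_0>0$ such that, for every $z$ and $y$, one of these complements has $a_U(\phi(z),y)\ge\delta_0$.*

Any $x$ in the closure of $\phi(\mathcal Z)$ is independent of $y$. Choose the members of $U$ one at a time. If $V$ is the span of the earlier members, choose the next one outside both $E+V$ and $\operatorname{span}(x,y)+V$. Both subspaces are proper, so Assumption 3 allows this. The resulting complement has $a_U(x,y)>0$. This condition is open in $(x,y)$, so (a) follows by compactness.

Fix this finite family, and call $U$ *active* for $y$ if $\|q_Uy\|_2\ge\delta_0$. The complement supplied by (a) is active.

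*(b) There is $0<\delta\le\delta_0$ such that, whenever $U,U'$ are active for $y$, some design with $\sigma\ge\delta$ has $a_U(\cdot,y)\ge\delta$ and $a_{U'}(\cdot,y)\ge\delta$ at all its features.*

The two areas vanish on proper subspaces. By Assumption 3, the features outside both subspaces span $\mathbb R^d$. So some design has both areas positive at all its features, and it also works for nearby $y$. The set of $y$ for which both complements are active is compact, which gives (b).

Now fix $y$ and an active $U$. Since $y\notin\operatorname{span}U$, we can choose $u_0$ with $u_0^\top y=0$ and $f_{u_0}=g$ on $U$. Put $\tilde g=g-f_{u_0}$.

Suppose $\sum_i\alpha_iq_U\phi(z_i)=q_Uy$, where the projected vectors have $\sigma=\sigma'>0$. Then $y$ is $\sum_i\alpha_i\phi(z_i)$ plus a combination of $U$. The corresponding combination of values of $g$ equals $\sum_i\alpha_i\tilde g(z_i)$.

The tuple consisting of the $\phi(z_i)$ and $U$ has $\sigma\ge\sigma'/C_U$, where $C_U$ depends only on $U$. Indeed, one can recover the coefficients of the at most three vectors $\phi(z_i)$ by projecting, and then recover those of $U$. Consequently, $\tilde g$ is $(K/\delta,\,C_U\tau')$-tame for $(q_U\phi,\ q_Uy/\|q_Uy\|_2)$.

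For small enough $\tau'$, Lemma 4.4 now gives $u_U\in\mathbb R^d$ with
$$|g(z)-f_{u_U}(z)|\le CK\tau'\qquad\text{whenever }a_U(\phi(z),y)\ge\delta.$$
Both $C$ and the threshold on $\tau'$ depend only on $\phi$. By (b) and (2), any two active complements satisfy $\|u_U-u_{U'}\|_2\le2\sqrt d\,CK\tau'/\delta$. By (a), every $z$ is covered by an active complement. So any one of the $u_U$ establishes (9). ∎

## 5 Upper Bounds: Completeness or Stable Interpolation is Sufficient

We analyze two versions of fitted value iteration. Neither uses knowledge of the kernel. The proofs are in Appendix B.

> **Algorithm 1.** Set $\hat\theta_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. Label each sample $(z,r,s')$ by $r+\mathbb E_{a'\sim\pi(s')}f_{\hat\theta_{h+1}}(s',a')$ for evaluation, or by $r+\max_{a'}f_{\hat\theta_{h+1}}(s',a')$ for optimization.
> 2. Compute $\hat\theta_h$ in one of two ways.
>    - *Least squares:* regress the labels on the features.
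>    - *Averaged interpolation:* split the samples into $m$ equal batches. In each batch, interpolate the labels on a barycentric spanner of its features. Average the $m$ results.

Here a barycentric spanner consists of $d$ features in the batch that express all the others with coefficients in $[-2,2]$. It can be found in polynomial time from the features alone (Awerbuch and Kleinberg, 2008).

**Completeness.** The first bound is a standard error propagation argument. We include it because it shows that the base in Theorem 4.1 has the right order.

**Theorem 5.1.** *Under Assumptions 1 and 2, for $0<\varepsilon\le1$, least squares achieves $\max_h\|f_{\hat\theta_h}-Q_h\|_\infty\le\varepsilon$ with probability at least $0.9$ when*
$$n\ge\frac{160\,dH^5}{\lambda\varepsilon^2}\left(1+\frac{3\eta}{\sqrt\lambda}\right)^{2(H-1)}.$$
*For optimization, the greedy policy is then $2H\varepsilon$-optimal.*

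For rich features, the problem is thus polynomial when $\lambda\ge H^2\eta^2$ and exponential when $\lambda\le c\eta^2$. In the second range, $(1+3\eta/\sqrt\lambda)^2\le16\eta^2/\lambda$, which completes Theorem 1.1.

**Stable Interpolation.** We now drop Assumption 3 and consider evaluation. For a design $S$, define the matrix $B_S$ by $B_S\theta=I_STf_\theta$. Let
$$A(\tau)=\sup\big\{\|B_{S_1}\cdots B_{S_k}\|_2:\ 0\le k<H,\ \ \sigma(S_i)\ge\tau\text{ for all }i\big\}.$$
The task is to estimate the parameter of $Q_1$ to Euclidean error $\varepsilon\le1/16$, with probability $0.9$.

**Theorem 5.2.** *Fix arbitrary features, kernel and target policy, and consider reward models satisfying Assumption 1.*

1. *If a design with $\sigma\ge\tau$ exists, then there are data distributions with coverage $\tau^2/d$ on which every algorithm needs $A(\tau)^2/(70\varepsilon^2)$ samples, even with the kernel known.*
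2. *On any data distributions with coverage $\lambda$, averaged interpolation succeeds with*
$$n=\widetilde O\left(\frac{d^2H^5}{\lambda^2\varepsilon^2}\,A\Big(\sqrt{\lambda/(8d)}\Big)^2\right).$$

Feature coverage therefore suffices exactly when $A(\tau)$ is polynomial in $H$ and $1/\tau$. For rich features, Theorem 4.1 says that only completeness can achieve this.

**Remark 2 (Why richness is needed).** Take $\mathcal S=[0,1]$, a single action, $\phi(s)=(1,s)/2$ and $s'=s^2/2$. These dynamics are incomplete. On the design $\{a,b\}$,
$$B_S=\begin{pmatrix}1&-ab/2\\0&(a+b)/2\end{pmatrix},$$
so $A(\tau)=O(H)$. The second condition of Assumption 3 is therefore needed.

For the third condition, give two actions separate weight vectors, and let $\pi$ always choose the first. If the first action has complete dynamics, the second may have arbitrary dynamics, because errors in its weights are never backed up. Features with such a block structure fall under Theorem 5.2 but not Theorem 4.1.

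## 6 Conclusion

Earlier lower bounds showed that realizability and feature coverage can fail. We have shown that, for rich features, they fail for every kernel that is not Bellman complete, and that the sample complexity grows by a factor of order $\eta^2/\lambda$ per level. For these features, any guarantee that goes beyond completeness must use more information about the data distribution or about the rewards.

Two questions remain open. The constant $c$ is explicit only for solid features. We also do not know the corresponding characterization when the data must be generated by a behavior policy.

## A Another Dichotomy: The Discounted Case

Consider evaluation with discount $\gamma\in(0,1)$, one reward function and one data distribution. Now $Q=r+\gamma TQ$. Let $\psi=\phi-\gamma T\phi$, where $T$ acts on each coordinate. Then $Q=f_\theta$ exactly when $r=\theta^\top\psi$.

**Theorem A.1.** *Let $d\ge3$ and $\phi(\mathcal Z)=\{1/2\}\times\mathcal K$, with $\mathcal K\subset\mathbb R^{d-1}$ open and convex. Suppose $T\phi(z)$ is a continuous function of $\phi(z)$. Exactly one of the following holds.*

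1. *There are an invertible matrix $G$ and a nowhere-zero function $\omega$ with $\psi(z)=\omega(z)G\phi(z)$. Under realizability, every data distribution with nonsingular feature covariance then identifies $Q$.*
2. *On some data distribution with nonsingular feature covariance, two realizable reward models with different $Q$-functions produce identically distributed data.*

Completeness is the first case with constant $\omega$.

We use the local fundamental theorem of projective geometry (see Shiffman, 1995): a continuous injective map from a connected open subset of $\mathbb R^k$ to $\mathbb R^k$, $k\ge2$, that sends collinear points to collinear points is the restriction of a projective transformation.

*Proof.* Suppose $\psi=\omega G\phi$. If $\theta$ and $\theta'$ produce the same data law, then $(\theta-\theta')^\top G\phi=0$ almost surely, so $\theta=\theta'$. This proves the identification claim and shows that the two cases are exclusive.

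Next suppose that, on some design $S$, the vectors $\psi(z)$ are dependent. Choose a small $\theta\ne0$ orthogonal to them. The deterministic rewards $0$ and $\theta^\top\psi$ agree on $S$ and have value functions $0$ and $f_\theta$. The uniform distribution on $S$ gives the second case.

Otherwise, let $D_\phi$ and $D_\psi$ be the determinants of $\phi$ and $\psi$ on $d$-tuples of points of $\mathcal K$. We have $D_\psi\ne0$ wherever $D_\phi\ne0$.

The set $\{D_\phi>0\}$ is connected: one can shrink a simplex, translate it, and use the connectedness of the matrices with positive determinant. So $D_\psi$ has constant sign on this set. By antisymmetry, it has the opposite sign on $\{D_\phi<0\}$. Every dependent tuple is a limit of tuples of both orientations, so $D_\phi=0$ implies $D_\psi=0$.

The first coordinate of $\psi$ is the nonzero constant $(1-\gamma)/2$. Its other coordinates define a continuous map on $\mathcal K$. This map is injective, because any two distinct points extend to a design.

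It also preserves collinearity. Otherwise, three collinear points would have independent images under $\psi$. Since the range of $\psi$ spans $\mathbb R^d$, we could extend them to a tuple with $D_\psi\ne0$ and $D_\phi=0$. The map is therefore projective, which is the first case. ∎

## B Analysis of Algorithm 1

We use the matrix Chernoff bound (Tropp, 2012). Under Assumption 2, the empirical covariance of $n_0$ samples is at least $\lambda I/2$, except with probability $de^{-n_0\lambda/8}$.

### B.1 Proof of Theorem 5.1

With probability at least $0.95$, all $H$ empirical covariance matrices are at least $\lambda I/2$. Write $\Delta_h=\|f_{\hat\theta_h}-Q_h\|_\infty$, and suppose inductively that $\Delta_{h+1}\le1$.

Condition on the later levels and on the state-action pairs sampled at level $h$. The labels are independent and bounded by $2H$. Their means are given by $Q_h+g$, where $g=Tf_{\hat\theta_{h+1}}-TQ_{h+1}$.

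The noise contributes a vector to $\hat\theta_h$ with expected squared norm at most $8H^2d/(\lambda n)$. By Markov's inequality, except with probability $1/(20H)$, its norm is at most
$$\nu=\sqrt{160H^3d/(\lambda n)}.$$

Write $g=f+e$ with $f\in\mathcal F$ and $\|e\|_\infty\le\eta\Delta_{h+1}$. Then $\|f\|_\infty\le(1+\eta)\Delta_{h+1}$. Regression reproduces $Q_h+f$, and its fit to $e$ has sup norm at most $\sqrt{2/\lambda}\,\|e\|_\infty$. Hence
$$\Delta_h\le\big(1+3\eta/\sqrt\lambda\big)\Delta_{h+1}+\nu.$$
Unrolling gives $\Delta_h\le H(1+3\eta/\sqrt\lambda)^{H-1}\nu\le\varepsilon$, which continues the induction. A union bound over the first failing level gives total failure probability at most $0.1$.

Finally, each greedy action has optimal $Q$-value within $2\varepsilon$ of the best action. Summing over the levels bounds the suboptimality by $2H\varepsilon$. ∎

### B.2 Proof of Theorem 5.2

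**Part 1.** Write $A=A(\tau)$, which is finite by (2). Choose designs $S_1,\dots,S_k$ with $k<H$ and $\sigma(S_i)\ge\tau$, and a unit vector $v$, such that $\|B_{S_1}\cdots B_{S_k}v\|_2\ge A/2$.

Put $\theta_{k+1}=4\varepsilon v/A$. Set $\theta_h=B_{S_h}\theta_{h+1}$ for $h\le k$, and $\theta_h=0$ for $h>k+1$. Then $\|\theta_1\|_2\ge2\varepsilon$, and $\|\theta_h\|_2\le4\varepsilon\le1/4$ for every $h$.

As in Section 4.1, use $\pm1$ rewards to realize the two value functions $Q_h^\pm=\pm f_{\theta_h}$. Sample uniformly from $S_h$ for $h\le k$, and from any design with $\sigma\ge\tau$ afterwards. On these supports, the mean rewards differ only at level $k+1$, and there by at most $8\varepsilon/A$.

An $\varepsilon$-accurate estimate identifies the model. The argument for (7) gives $n\ge A^2/(70\varepsilon^2)$.

**Part 2.** Put $\tau=\sqrt{\lambda/(8d)}$ and $A=A(\tau)$. Use
$$m=\left\lceil\frac{80dH^5A^2}{\tau^2\varepsilon^2}\right\rceil$$
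batches, each of size $\lceil(8/\lambda)\log(20dHm)\rceil$. With probability at least $0.95$, every batch has empirical covariance at least $\lambda I/2$.

On this event, for every unit $\theta$, each batch contains a point with $|f_\theta|\ge\sqrt{\lambda/2}$. Its spanner $S$ therefore satisfies $2\sqrt d\,\|\Phi_S\theta\|_2\ge\sqrt{\lambda/2}$. That is, $\sigma(S)\ge\tau$.

Let $\theta_h$ be the true parameter and $e_h=\hat\theta_h-\theta_h$. Let $\bar B_h$ be the average of $B_S$ over the spanners at level $h$. Then
$$e_h=\bar B_he_{h+1}+\xi_h,$$
where $\xi_h$ is the average of the interpolated label noises.

Condition as in B.1, and suppose $\|e_{h+1}\|_2\le1$. The $m$ terms in $\xi_h$ are independent and centered, so $\mathbb E\|\xi_h\|_2^2\le4H^2d/(\tau^2m)$. Except with probability $1/(20H)$, we have $\|\xi_h\|_2\le\varepsilon/(HA)$.

A product of the matrices $\bar B_h$ is an average of products of matrices $B_S$, so its norm is at most $A$. Therefore
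$$\|e_h\|_2\le A\sum_{j\ge h}\|\xi_j\|_2\le\varepsilon.$$
This continues the induction, and a union bound completes the proof. ∎
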